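# The Convergence of Lossy Maximum Likelihood Estimators with Growing Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lossy maximum likelihood estimator selects, from a family $\{Q_\theta\}$ of reproduction processes, one that gives the most mass to the distortion ball around the data $X_1^n$. The known consistency theorem requires a single mixing constant for the whole family. We determine how fast this constant may grow with the sample size. For sources that are stationary functions of i.i.d. sequences, the sharp condition on the constant $C_n$ is

$$\log C_n=o(\log n).$$

For general ergodic sources and general families, no growth to infinity is safe. When the family consists of all processes with constant $C_n$, the same condition is necessary and sufficient for the optimized code length to converge to the rate distortion function, for every stationary ergodic source of positive rate.

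## 1 Introduction

Let $(X_n)_{n\ge1}$ be a data source and let $B(X_1^n,D)$ be the set of reproduction strings within distortion $D$ of $X_1^n$. Kontoyiannis and Zhang (2002) [15] showed that

$$-\log Q(B(X_1^n,D))$$

plays the role of an ideal code length for the reproduction law $Q$. Harrison and Kontoyiannis (2002) [10] proposed minimizing it over a family $\{Q_\theta\}_{\theta\in\Theta}$ and called the minimizers *lossy maximum likelihood estimators* (lossy MLEs).

The main consistency theorem is due to Harrison (2003) [7, Theorem 4.8], building on [8]. Besides conditions of continuity, compactness and approximation, it assumes that each $Q_\theta$ is stationary and that

$$Q_\theta(A\cap A')\le C\,Q_\theta(A)\,Q_\theta(A') \tag{1.1}$$

whenever $A$ depends on the past and $A'$ on the future. The constant $C$ must not depend on $\theta$, and this is singled out in [7] as a serious restriction. It prevents the memory of the model from increasing as data accumulate.

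Later work has gone in other directions. Harrison and Kontoyiannis (2008) [11] treat plug-in estimators for memoryless codebooks. Madiman and Kontoyiannis (2004) [16] study second-order behavior and penalization. Chi (2001) [2], Dembo and Kontoyiannis (2002) [3] and Harrison (2008) [9] analyze a single codebook law with memory. On finite alphabets, Elshafiy and Rose (2022) [4] fit Markov codebooks of fixed order, and Jalali and Weissman (2008) [12] reach the rate distortion function by minimizing an empirical conditional entropy of order $o(\log n)$. To our knowledge, the uniformity in (1.1) has not been removed from the general theorem.

We maximize the lossy likelihood over the members of the family whose constant is at most $C_n$. This is a sieve in the sense of Grenander [6]. There are three main results.

1. Suppose the source is a stationary function of an i.i.d. sequence and $\log C_n=o(\log n)$. Then lossy MLEs are asymptotically optimal in an arbitrary family, with no continuity or compactness assumption. They converge to the optimal parameters whenever the limiting deterministic problem is well posed (Theorem 4.3 and Corollary 4.4).
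2. Neither hypothesis can be dropped. Any faster growth can destroy consistency for a fair coin source. Any growth to infinity can destroy it for some ergodic source (Proposition 4.5).
3. For the family of all processes with constant $C_n\to\infty$, the optimized code length converges to the rate distortion function $R(D)>0$ if and only if $\log C_n=o(\log n)$. This holds for every stationary ergodic source (Theorem 4.1).

Theorem 4.3 contains Theorem 4.8 of [7]. It also settles the question about Markov chains left open in [7, Example 4.3.4], and it gives nonparametric consistency on Hilbert space, where the compactness assumptions of [7, 11] fail.

Throughout, the source is stationary and ergodic, the alphabets are general and the distortion is single-letter. The three results above need some regularity of the distortion function, described in Section 3. It holds for squared error with finite variance and for integrable distortions on a finite reproduction alphabet. Proofs are in the Appendix.

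## 2 Empirical blocks

A law satisfying (1.1) can be cut into independent blocks of length $m$ at a cost of $(\log C)/m$ per letter. We therefore need the empirical law of source blocks much longer than $\log C_n$ to be accurate. Because distortion is allowed, accuracy in a transport distance is enough.

The source takes values in a standard measurable space $S$. Its law $P$ is assumed complete. For any process law, a superscript denotes an initial marginal, so $P^m$ is the law of $X_1^m$. Let $d$ be a jointly measurable, separable pseudometric on $S$ and let $p\ge1$ satisfy

$$E\,d(X_1,x_0)^p<\infty\quad\text{for some }x_0\in S. \tag{2.1}$$

For laws $\alpha,\alpha'$ on $S^m$ put

$$W_m(\alpha,\alpha'):=\inf\Big(\frac1m\sum_{k=1}^mE\,d(U_k,U_k')^p\Big)^{1/p},$$

where the infimum is over couplings of $U\sim\alpha$ and $U'\sim\alpha'$. The empirical law of $m$-blocks is

$$\hat P_{n,m}:=\frac1{n-m+1}\sum_{t=0}^{n-m}\delta_{X_{t+1}^{t+m}}.$$

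The source is a *B-process* if it can be represented as $X_t=f((\xi_{t+i})_{i\in\mathbb Z})$ with $(\xi_i)$ i.i.d. and $f$ measurable. No mixing rate is required. Examples include irreducible aperiodic finite Markov chains and all linear processes with i.i.d. innovations, including those with long memory.

**Proposition 2.1.** For each fixed $m$, $W_m(\hat P_{n,m},P^m)\to0$ a.s. If the source is a B-process and $k_n=o(\log n)$, then

$$\max_{m\le k_n}W_m(\hat P_{n,m},P^m)\to0\quad\text{a.s.}$$

For finite alphabets this is a form of a theorem of Ornstein and Weiss (1990) [19]. The general case follows by quantization. We include the argument because one of its steps is needed again for sources that are not B-processes.

## 3 Lossy MLEs

Let $T$ be a standard measurable space, let $\rho:S\times T\to[0,\infty)$ be measurable and fix $D\ge0$. Logarithms are natural. For a law $Q$ on $T^{\mathbb N}$ define

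$$B(x_1^n,D):=\Big\{y_1^n:\sum_{k=1}^n\rho(x_k,y_k)\le nD\Big\},\qquad L_n(Q):=-\frac1n\log Q^n(B(X_1^n,D)).$$

We call $Q$ *$C$-dominated* if

$$Q^{a+b}\le C\,Q^a\times Q^b\quad\text{for all }a,b\ge1. \tag{3.1}$$

For stationary $Q$ this is (1.1), but (3.1) does not require stationarity. We call $Q$ *$C$-mixing* if it is stationary and satisfies both (3.1) and $Q^{a+b}\ge C^{-1}Q^a\times Q^b$.

A *family* consists of laws $\{Q_\theta\}_{\theta\in\Theta}$ and a function $C:\Theta\to[1,\infty)$ such that $Q_\theta$ is $C(\theta)$-dominated. It is *two-sided* if each $Q_\theta$ is $C(\theta)$-mixing. We often write $\theta$ for $Q_\theta$. Given numbers $C_n\ge1$, set

$$\Theta_n:=\{\theta:C(\theta)\le C_n\}.$$

We assume that these sets are nonempty and that each $\theta$ lies in all but finitely many of them. If $C(\cdot)$ is bounded, we may take $\Theta_n=\Theta$.

Following [7], estimators $\hat\theta_n\in\Theta_n$ form a sequence of *lossy MLEs* if, with probability one,

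$$\limsup_jL_{n_j}(\hat\theta_{n_j})\le\limsup_j\inf_{\theta\in\Theta_{n_j}}L_{n_j}(\theta)\quad\text{for all subsequences }n_j\to\infty. \tag{3.2}$$

This includes exact minimizers and minimizers up to a vanishing error.

For $s\ge0$ and a law $\alpha$ on $S^m$, let

$$\Psi_m(Q,s,x_1^m):=-\log E_Q\,e^{-s\sum_{k\le m}\rho(x_k,Y_k)},\qquad \psi_m(Q,s,\alpha):=\frac1m\int\Psi_m(Q,s,\cdot)\,d\alpha .$$

We omit $\alpha$ when $\alpha=P^m$. These functions are nonnegative and concave in $s$, and they vanish at $s=0$. Under (3.1),

$$\Psi_{a+b}(Q,s,x_1^{a+b})\ge\Psi_a(Q,s,x_1^a)+\Psi_b(Q,s,x_{a+1}^{a+b})-\log C. \tag{3.3}$$

By superadditivity, $\psi_\infty:=\lim_m\psi_m=\sup_m[\psi_m-(\log C)/m]$ exists. Define

$$\Lambda^*(\theta,D):=\sup_{s\ge0}\,[\psi_\infty(\theta,s)-sD],\qquad\Lambda^*(\Theta,D):=\inf_{\theta\in\Theta}\Lambda^*(\theta,D).$$

This is the function $\Lambda_\infty^*$ of [7]. We drop $D$ when it is fixed, and write $\Theta^*$ for the set of minimizers.

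We use the following form of the generalized asymptotic equipartition property (AEP) [9, Theorems 2–4 and Proposition 5]. If $Q$ is $C$-mixing for some finite $C$, then $\liminf_nL_n(Q)=\Lambda^*(Q,D)$ a.s. The limit exists a.s., except possibly when

$$0<D=\inf\{D':\Lambda^*(Q,D')<\infty\}.$$

When this infimum is finite, it equals $E[\operatorname{ess\,inf}_{Q}\rho(X_1,Y_1)]$.

We call $\rho$ *regular* if, for some $d$ and $p$ as in Section 2 satisfying (2.1),

$$|\rho(x,y)^{1/p}-\rho(x',y)^{1/p}|\le d(x,x')\quad\text{for all }x,x',y. \tag{3.4}$$

For example, $\rho=d^p$ is regular on a separable metric space under (2.1). If $T$ is compact metric, $\rho(x,\cdot)$ is continuous and $E\max_y\rho(X_1,y)<\infty$, then $\rho$ is regular with $p=1$ and $d(x,x')=\max_y|\rho(x,y)-\rho(x',y)|$.

The next inequality separates the roles of the model and the data. The model enters the error terms only through $C$, and the data only through $W_m$.

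**Proposition 3.1.** Let $\rho$ be regular and $\zeta>0$. There is a constant $c_\zeta$, depending only on $\zeta$ and $p$, such that for every realization of the source, every $C$-dominated $Q$, every $s\ge0$ and all $m\le n$,

$$\psi_m(Q,s)\le\frac{(1+\zeta)n}{n-m+1}\Big[L_n(Q)+sD+\frac{\log C}m\Big]+s\,c_\zeta\,W_m(\hat P_{n,m},P^m)^p .$$

To cover more general distortions, fix measurable functions $0\le\rho^{(M)}\uparrow\rho$, $M=1,2,\dots$. When $\rho$ is regular we take $\rho^{(M)}=\rho$ unless stated otherwise. A lower semicontinuous $\rho$ on a product of separable metric spaces is an increasing limit of bounded Lipschitz functions. For such $\rho$, every $\rho^{(M)}$ can be chosen regular without any moment assumption.

A superscript $(M)$ marks quantities computed with $\rho^{(M)}$. Put

$$r_M(\theta):=\sup_{0\le s\le M}\big[\psi^{(M)}_{m(\theta,M)}(\theta,s)-sD\big]-\frac1M,\qquad m(\theta,M):=\lceil M(1+\log C(\theta))\rceil. \tag{3.5}$$

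These deterministic functions approximate $\Lambda^*$ from below.

**Proposition 3.2.** For every $\theta$ we have $r_M(\theta)\le\Lambda^*(\theta)$ and $r_M(\theta)\to\Lambda^*(\theta)$ as $M\to\infty$. If the family is two-sided and $\rho^{(M)}=\rho$, then

$$\psi_\infty(\theta,s)-sD\le r_M(\theta)+2/M\quad\text{for }0\le s\le M. \tag{3.6}$$

## 4 Consistency of Lossy MLEs

A sequence $(\theta_j)$ in $\Theta$ is *minimizing* if

$$\limsup_jr_M(\theta_j)\le\Lambda^*(\Theta)\quad\text{for every }M. \tag{4.1}$$

When $\Theta$ is a metric space, the problem is *well posed* if the distance from every minimizing sequence to $\Theta^*$ tends to zero. The distance to the empty set is infinite. This property involves no data. Estimators are *consistent* if their distance to $\Theta^*$ tends to zero a.s.

We will need nearly optimal rates to be attained by fixed members of the family:

$$\text{for each }r>\Lambda^*(\Theta)\text{ there is a }\theta\text{ with }\limsup_nL_n(\theta)\le r\text{ a.s.} \tag{4.2}$$

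This follows from the density assumption (4.12) of [7].

### 4.1 The nonparametric case

Theorem 4.4 of [7] optimizes over all memoryless laws, whose best rate is the first-order rate distortion function $R_1(D)$. We now allow all laws with a given constant. Let

$$R_m(D):=\frac1m\inf\Big\{I(X_1^m;V_1^m):E\sum_{k\le m}\rho(X_k,V_k)\le mD\Big\}.$$

The rate distortion function of the source is the convex function $R:=\lim_mR_m=\inf_mR_m$. Put $D_{\min}:=\inf\{D:R(D)<\infty\}$. Write $\mathcal M(C)$ for the set of all $C$-mixing laws and $\mathcal D(C)$ for the set of all $C$-dominated laws.

**Theorem 4.1.** Let the source be stationary and ergodic, let $\rho$ be regular, and suppose $D>D_{\min}$ and $R(D)>0$. Let $C_n\to\infty$ and $\mathcal M(C_n)\subset\mathcal Q_n\subset\mathcal D(C_n)$. Then

$$\inf_{Q\in\mathcal Q_n}L_n(Q)\to R(D)\ \text{ a.s.}\qquad\text{if and only if}\qquad\log C_n=o(\log n).$$

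Moreover, for every $\beta>0$ there is an $\eta>0$ such that

$$\limsup_n\inf_{Q\in\mathcal M(n^\beta)}L_n(Q)\le(1-\eta)R(D)\quad\text{a.s.} \tag{4.3}$$

For a single law, the lower bound $R(D)$ is the pointwise converse of source coding [14, 15]. Theorem 4.1 identifies exactly when that converse holds uniformly over $\mathcal D(C_n)$. With polynomial growth, a law can store enough of the particular data string to undercut $R(D)$ by a fixed factor.

### 4.2 General parametric conditions

Now the family is arbitrary, and it need not come close to achieving $R(D)$. We consider three alternative sets of assumptions.

**(a)** Each $\rho^{(M)}$ is regular and $C(\cdot)$ is bounded.

**(b)** Each $\rho^{(M)}$ is regular, the source is a B-process, and $\log C_n=o(\log n)$.

**(c)** $C(\cdot)\equiv C$ is constant, $\rho^{(M)}=\min(\rho,M)$, and $\Theta$ is a metric space on which every map $\theta\mapsto\Psi_m^{(M)}(\theta,s,x_1^m)$ is continuous. There are $\Delta>0$ and a measurable $K\subset S$ with $P^1(K)>D/(D+\Delta)$ such that, for every $\epsilon>0$, the set

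$$A_\epsilon:=\Big\{\theta:Q_\theta^1\Big(\bigcup_{x\in K}B(x,D+\Delta)\Big)\ge\epsilon\Big\}$$

is relatively compact.

The continuity in (c) follows from either of the assumptions (3.1) and (3.2) of [7], and the compactness condition is (4.13) there. Thus (c) and (4.2) hold in the setting of [7, Theorem 4.8]. They do not require the $Q_\theta$ to be stationary.

**Proposition 4.2.** Assume (a), (b) or (c). With probability one, for all $n_j\to\infty$, all $\theta_j\in\Theta_{n_j}$ and all $M$,

$$\limsup_jr_M(\theta_j)\le\limsup_jL_{n_j}(\theta_j).$$

This leads to the main theorem.

**Theorem 4.3.** Assume (4.2) and one of (a), (b), (c). Then every sequence of lossy MLEs is a.s. minimizing. If the problem is well posed, every sequence of lossy MLEs is consistent.

In case (c), the problem is always well posed and $\Lambda^*$ is lower semicontinuous. If also $\Lambda^*(\Theta)<\infty$, then $\Theta^*$ is nonempty and compact and $L_n(\hat\theta_n)\to\Lambda^*(\Theta)$ a.s.

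For two-sided families the conclusion can be stated directly in terms of coding rates, with no topology on $\Theta$.

**Corollary 4.4.** Let $\rho$ be regular, let the family be two-sided, and assume (a) or (b). Suppose $\Lambda^*(\Theta,\cdot)$ is finite and continuous at $D>0$. Then (4.2) holds, and every sequence of lossy MLEs satisfies, a.s.,

$$\lim_nL_n(\hat\theta_n)=\lim_n\inf_{\theta\in\Theta_n}L_n(\theta)=\Lambda^*(\Theta,D), \tag{4.4}$$

$$\limsup_n\Lambda^*(\hat\theta_n,D+\delta)\le\Lambda^*(\Theta,D)\quad\text{for every }\delta>0. \tag{4.5}$$

If $\sup_\theta\Lambda^*(\theta,D_0)<\infty$ for some $D_0<D$, the assumption on $\Lambda^*(\Theta,\cdot)$ holds automatically, and (4.1) is equivalent to $\Lambda^*(\theta_j)\to\Lambda^*(\Theta)$. In that case, for any metric on $\Theta$, all sequences of lossy MLEs are consistent if and only if the problem is well posed.

Since $\Lambda^*(\Theta,\cdot)$ is monotone, the continuity assumption excludes at most countably many levels of finite rate. Inequality (4.5) says that the fitted law, used on fresh data with an arbitrarily small distortion margin, does as well as the best member of the family.

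In the setting of Theorem 4.1, the family $\bigcup_C\mathcal M(C)$ has $\Lambda^*(\Theta,\cdot)=R$ near $D$ (see Section A.3.3). So for a B-process and $\log C_n=o(\log n)$, the lossy MLE over $\mathcal M(C_n)$ learns a codebook law that achieves the full rate distortion function in the sense of (4.5).

### 4.3 Examples

#### 4.3.1 Example: all finite state Markov chains

Let $T$ be finite and let $\Theta$ be the compact set of all stochastic matrices on $T$, including reducible and periodic ones. Let $Q_\theta$ be the chain started from the uniform law. Suppose that $D=0$ or $D\ne E\min_y\rho(X_1,y)$.

Example 4.3.4 of [7] shows that lossy MLEs converge to the minimizers of the lower semicontinuous envelope of $\Lambda^*$. It leaves open whether these minimize $\Lambda^*$ itself. They do.

Bounding one transition probability by $1$ gives (3.1) with $C=|T|$, so (c) holds. To check (4.2), put $\theta':=(1-\epsilon)\theta+\epsilon U$, where every entry of $U$ is $1/|T|$. Then $Q_{\theta'}^n\ge(1-\epsilon)^nQ_\theta^n$, and hence

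$$\Lambda^*(\theta')\le\Lambda^*(\theta)-\log(1-\epsilon).$$

The law $Q_{\theta'}$ is within a constant factor of its stationary version, to which the generalized AEP applies. This gives (4.2). By Theorem 4.3, $\Lambda^*$ is lower semicontinuous and every sequence of lossy MLEs is consistent.

#### 4.3.2 Example: squared error on Hilbert space

Let $S=T$ be a separable Hilbert space, $\rho(x,y)=\|x-y\|^2$ and $E\|X_1\|^2<\infty$. Let $\Theta$ be the set of all Borel probability measures on $T$ with the Prohorov metric of the norm, and let $Q_\theta$ be i.i.d. with marginal $\theta$. In infinite dimension, both compactness conditions of [7] fail. We show that lossy MLEs are nevertheless consistent whenever $D>0$ and $R_1(D)>0$.

Here $C\equiv1$, $\psi_m=\psi_1$ and $\Lambda^*(\Theta,\cdot)=R_1$ [9, Section II]. Corollary 4.4 gives (4.2), so only well-posedness needs proof.

Let $-s$ be the slope of a supporting line of $R_1$ at $D$. Since $R_1$ vanishes at large distortion, $s>0$. By (A.5) below, $\psi_1(\theta,s)\ge R_1(D)+sD$ for every $\theta$. A minimizing sequence satisfies $\limsup_j\psi_1(\theta_j,s)\le R_1(D)+sD$.

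Give $\Gamma:=\{(y,u):\|y\|^2\le u<\infty\}$ the product of the weak topology and the usual topology. The sets $\{u\le N\}$ are compact and metrizable, so $\Gamma$ is locally compact and second countable. Along a subsequence of any given subsequence, the images of $\theta_j$ under $y\mapsto(y,\|y\|^2)$ converge vaguely to a subprobability measure $\nu$. Each function

$$f_x(y,u):=\exp\{-s(\|x\|^2-2\langle x,y\rangle+u)\}$$

is continuous on $\Gamma$ and vanishes at infinity. Fatou's lemma gives

$$E\Big[-\log\int f_{X_1}\,d\nu\Big]\le R_1(D)+sD.$$

In particular $\nu\ne0$. Let $\theta$ be its normalized first marginal. The left side is strictly larger than $\psi_1(\theta,s)$ unless $\nu$ is a probability measure carried by $\{u=\|y\|^2\}$. So $\nu$ must be of this form.

On that set the topology of $\Gamma$ is the norm topology. Hence $\theta_j\to\theta$ in $\Theta$ along the subsequence. Fatou's lemma now gives $\psi_1(\theta,s')-s'D\le R_1(D)$ for all $s'\ge0$, so $\theta\in\Theta^*$.

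#### 4.3.3 Example: penalizing memory

A penalty can replace the sieve. Suppose the source is a B-process, each $\rho^{(M)}$ is regular, (4.2) holds and $\Lambda^*(\Theta)<\infty$. Choose $a_n\to\infty$ with $a_n=o(\log n)$. Let $\tilde\theta_n$ minimize

$$L_n(\theta)+\frac{\log C(\theta)}{a_n}$$

over all of $\Theta$, up to a vanishing error. By (4.2), the upper limit of the minimized criterion is at most $\Lambda^*(\Theta)$. Both terms are nonnegative, so eventually $\log C(\tilde\theta_n)\le(\Lambda^*(\Theta)+1)a_n$. Proposition 4.2 shows that $(\tilde\theta_n)$ is a.s. minimizing. It is therefore consistent if the problem is well posed.

#### 4.3.4 Example: the limits of the theorem

The growth rate and the assumption on the source in (b) are both needed, even for binary alphabets.

**Proposition 4.5.** Let $S=T=\{0,1\}$ with Hamming distortion, and let $C_n\to\infty$. Consider either of the following situations.

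1. $\limsup_n(\log C_n)/\log n>0$, and the source is a sequence of independent fair bits.
2. $(C_n)$ is arbitrary, and the source is a suitable stationary ergodic process depending on $(C_n)$.

Then there are $D>0$ and a two-sided family, compact in the topology of weak convergence, such that (4.2) holds and the problem is well posed, but no sequence of lossy MLEs is consistent.

These families satisfy every hypothesis of [7, Theorem 4.8] except the uniformity of $C$. So for arbitrary ergodic sources, the fixed constant in that theorem cannot be replaced by any sequence tending to infinity.

## A Appendix

We first prove two lemmas. One approximates the empirical blocks by a Markov chain with the correct entropy. The other constructs a chain that overfits while keeping its mixing constant small. The proofs of the statements in the text follow.

We write $H$ for entropy, $h$ for entropy rate and $h_2$ for the binary entropy function, all in nats.

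### A.1 Empirical blocks

**Lemma A.1.** Let $k_n\to\infty$ be integers with $k_n=o(\log n)$, and let $\epsilon>0$. There are a finite set $A\subset S$, a stationary ergodic law $\mu$ on $A^{\mathbb N}$, and data-dependent stationary ergodic laws $\mu_n$ on $A^{\mathbb N}$ such that, a.s.:

1. $\mu_n^m\to\mu^m$ for each $m$, and $h(\mu_n)\to h(\mu)$;
2. $W_m(\mu^m,P^m)\le\epsilon$ for all $m$, and $\limsup_n\max_{m\le k_n}W_m(\hat P_{n,m},\mu_n^m)\le\epsilon$.

*Proof.* Map each point of $S$ to the nearest of the first $j$ points of a dense sequence. By (2.1) and dominated convergence, for large $j$ this gives a measurable $\phi:S\to A$ with $A$ finite and $E\,d(X_1,\phi(X_1))^p\le\epsilon^p$. Let $Z_t:=\phi(X_t)$ have law $\mu$.

Put $k=k_n$ and write $Z_1^n$ around a circle. Let $\mu_n$ be the stationary Markov chain of order $k$ whose $(k+1)$-block probabilities are the cyclic frequencies. The circle passes through every state of positive mass, so $\mu_n$ is ergodic. The ergodic theorem gives $\mu_n^m\to\mu^m$. Since $h(\mu_n)\le H(\mu_n^m)/m$ for every $m$, we get $\limsup_nh(\mu_n)\le h(\mu)$.

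For the reverse bound, fix $\delta>0$. Let $\mathcal E_n$ be the set of strings $z\in A^n$ whose cyclic chain has entropy rate at most $h(\mu)-2\delta$. If $\pi$ is the kernel of that chain, then

$$\prod_{t=k+1}^n\pi(z_t\mid z_{t-k}^{t-1})\ge e^{-n(h(\mu)-2\delta)},$$

because the full cyclic product equals the exponential of $-n$ times the entropy rate. For fixed $\pi$ and $z_1^k$, the products on the left sum to at most one. There are at most $(n+1)^{|A|^{k+1}}|A|^k=e^{o(n)}$ choices of $(\pi,z_1^k)$. Hence $|\mathcal E_n|\le e^{n(h(\mu)-2\delta)+o(n)}$, and

$$\operatorname{Prob}\{Z_1^n\in\mathcal E_n,\ \mu^n(Z_1^n)\le e^{-n(h(\mu)-\delta)}\}\le e^{-n\delta+o(n)}.$$

By the Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem, $Z_1^n\notin\mathcal E_n$ eventually. This proves part 1.

For part 2, coupling $X_t$ with $Z_t$ gives $W_m(\mu^m,P^m)\le\epsilon$. For $m\le k_n$, the cyclic and ordinary $m$-block frequencies of $Z_1^n$ differ by at most $m/n$ in total variation. Each letter lies in at most $m$ blocks, so

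$$W_m(\hat P_{n,m},\mu_n^m)\le\Big(\frac1{n-m+1}\sum_{t\le n}d(X_t,Z_t)^p\Big)^{1/p}+\operatorname{diam}(A)\Big(\frac mn\Big)^{1/p}.$$

The ergodic theorem completes the proof. □

*Proof of Proposition 2.1.* We may enlarge $k_n$ so that it tends to infinity. By Lemma A.1, uniformly in $m\le k_n$,

$$W_m(\hat P_{n,m},P^m)\le2\epsilon+o(1)+W_m(\mu_n^m,\mu^m).$$

For fixed $m$ the last term tends to zero.

If the source is a B-process, so is $\mu$. Ornstein's theorem [18], [21, Section IV.2] says that a finite-valued B-process is finitely determined. That is, if ergodic laws $\mu_n$ converge to $\mu$ in all finite marginals and in entropy rate, then there are stationary couplings of $\mu_n$ and $\mu$ under which the first letters differ with probability $\delta_n\to0$. These couplings give

$$\sup_mW_m(\mu_n^m,\mu^m)\le\operatorname{diam}(A)\,\delta_n^{1/p}.$$

Let $\epsilon\downarrow0$ along a sequence. □

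### A.2 A chain that overfits

Contexts of length proportional to $\log n$ identify most positions in a typical string. At each such context we raise the probability of the letter that actually follows. A cut between past and future affects only $O(\log n)$ transitions, so the mixing constant is a small power of $n$.

**Lemma A.2.** Let $(Y_t)$ be stationary and ergodic with values in a finite set $F$ and $h(Y)\ge R>0$. Let $g$ be a strictly positive transition kernel of order $\ell\ge0$ on $F$ with

$$b:=E[-\log g(Y_{\ell+1}\mid Y_1^\ell)]<2R.$$

Fix $0<\eta<1$ and put $k:=\lceil(2/R)\log n\rceil$. For large $n$, we can assign to each $y\in F^n$ a stationary Markov chain $Q_y$ of order $k$, with kernel $g_y$, such that:

1. $g_y$ differs from $g$ in at most $n$ contexts, and $(1-\eta)g\le g_y\le g^{1-\eta}$;
2. $Q_y$ is $C$-mixing with $\log C=\big[4\eta-\tfrac2R\log(1-\eta)\big]\log n+O(1)$, uniformly in $y$;
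3. $-\frac1n\log Q_{Y_1^n}(Y_1^n)\to(1-\eta)b$ a.s.

*Proof.* Let $\kappa>0$ be the least entry of $g$. For $w\in F^{k+1}$ put

$$J(w):=-\sum_{i=\ell+1}^{k+1}\log g(w_i\mid w_{i-\ell}^{i-1}).$$

Call $t\in(k,n]$ *good* if $J(y_{t-k}^t)\le2Rk$ and no other time in $(k,n]$ has the context $y_{t-k}^{t-1}$.

Regard $g$ as a kernel of order $k$. At the context of each good $t$, replace the probability $u$ of the letter $y_t$ by $u^{1-\eta}$, and multiply the other probabilities by $(1-u^{1-\eta})/(1-u)$. Leave all other contexts unchanged. Since $u\le u^{1-\eta}\le(1-\eta)u+\eta$, the multiplier lies in $[1-\eta,1]$. This gives part 1.

For part 2, write $g_y(v\mid c)$ and $g(v\mid c)$ for the probabilities of a word $v$ after a context $c\in F^k$. Suppose first that $|v|\le k$. Let $j$ be the last step of $v$ at which a raised probability is used, if there is one. The $k+1$ letters ending at that step form a word $w$ with $J(w)\le2Rk$. This sum includes all but at most $\ell$ of the steps $1,\dots,j$. So $g(v_1^j\mid c)\ge\kappa^\ell e^{-2Rk}$.

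By part 1, the first $j$ steps contribute at most $g(v_1^j\mid c)^{-\eta}$ to the ratio $g_y(v\mid c)/g(v\mid c)$. The later steps contribute at most $1$. Therefore

$$(1-\eta)^k\le\frac{g_y(v\mid c)}{g(v\mid c)}\le\kappa^{-\ell}e^{2\eta Rk}.$$

Also $g(v\mid c)\le\kappa^{-\ell}g(v\mid c')$ for any other context $c'$. Hence

$$\frac{g_y(v\mid c)}{g_y(v\mid c')}\le C:=\kappa^{-2\ell}e^{2\eta Rk}(1-\eta)^{-k}.$$

The same bound holds for longer $v$, since steps after the $k$th do not depend on the starting context. Under $Q_y$, the probability of $v$ and its conditional probability given any preceding word are both averages of $g_y(v\mid c)$ over $c$. Part 2 follows.

For part 3, let $\tau_i:=\min\{j\ge1:Y_{j+1}^{j+i}=Y_1^i\}$. The recurrence theorem of Ornstein and Weiss [20], [21, Section II.5] states that $i^{-1}\log\tau_i\to h(Y)$ a.s. Given $\delta>0$, we can thus choose $i_0$ so that the event

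$$\mathcal E:=\{\tau_i>e^{iR/2}\text{ and }J(Y_1^{i+1})\le2Ri\text{ for all }i\ge i_0\}$$

has probability greater than $1-\delta$. Here $J$ is defined by the same formula for words of any length.

By the ergodic theorem, for large $n$ the sequence $(Y_{t-k},Y_{t-k+1},\dots)$ lies in $\mathcal E$ for all but $2\delta n$ times $t\in(k,n]$. Since $e^{kR/2}\ge n$, the nonexceptional times have distinct contexts. Each exceptional time shares its context with at most one of them. So at most $4\delta n$ times in $(k,n]$ fail to be good.

At a good time, $-\log g_y=(1-\eta)(-\log g)$. Every other letter, including the first $k$, costs at most $-\log((1-\eta)\kappa)$. Since $\delta$ is arbitrary, the ergodic theorem gives part 3. □

### A.3 Proofs

#### A.3.1 Proof of Proposition 3.1

We average over the offsets of a block decomposition. This is a standard device, used for ordinary likelihoods in [17], for example. For each residue $j$ modulo $m$, cut $\{1,\dots,n\}$ after every $t\equiv j$ with $1\le t<n$. Apply (3.3) and discard the incomplete blocks, whose terms are nonnegative. Over all residues, each block of length $m$ occurs once and there are $n-1$ cuts. Thus

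$$\Psi_n(Q,s,x_1^n)\ge\frac1m\sum_{t=0}^{n-m}\Psi_m(Q,s,x_{t+1}^{t+m})-\frac nm\log C.$$

Markov's inequality gives $L_n(Q)\ge\Psi_n(Q,s,X_1^n)/n-sD$. So, for any measurable $\rho$,

$$\frac{n-m+1}n\,\psi_m(Q,s,\hat P_{n,m})\le L_n(Q)+sD+\frac{\log C}m. \tag{A.1}$$

Choose $c_\zeta$ so that $(a+a')^p\le(1+\zeta)a^p+c_\zeta a'^p$ for all $a,a'\ge0$. By (3.4),

$$\rho(x',y)\le(1+\zeta)\rho(x,y)+c_\zeta d(x,x')^p.$$

By Jensen's inequality, $\Psi_m(Q,(1+\zeta)s,\cdot)\le(1+\zeta)\Psi_m(Q,s,\cdot)$. Combining these facts and integrating over couplings gives

$$\psi_m(Q,s,\alpha')\le(1+\zeta)\psi_m(Q,s,\alpha)+s\,c_\zeta W_m(\alpha,\alpha')^p. \tag{A.2}$$

The proposition follows from (A.1) and (A.2). □

#### A.3.2 Proof of Proposition 3.2

Write $m=m(\theta,M)$ and $C=C(\theta)$, so that $(\log C)/m\le1/M$. Then $\psi_m^{(M)}-1/M\le\psi_\infty$, which gives $r_M\le\Lambda^*$.

For fixed $j$, (3.3) gives $m\psi_m^{(M)}\ge\lfloor m/j\rfloor(j\psi_j^{(M)}-\log C)$. As $M\to\infty$ we have $m\to\infty$ and $\psi_j^{(M)}\uparrow\psi_j$. Hence

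$$\liminf_Mr_M(\theta)\ge\psi_j(\theta,s)-\frac{\log C}j-sD.$$

Taking the supremum over $j$ and $s$ proves convergence.

For a $C$-mixing law, (3.3) also holds in the reverse direction with $+\log C$. So $\psi_\infty\le\psi_m+(\log C)/m$, which gives (3.6). □

#### A.3.3 Proof of Theorem 4.1

*Lower bound.* Suppose $\log C_n=o(\log n)$ and put

$$k_n:=\Big\lceil\sqrt{(1+\log C_n)\log n}\,\Big\rceil. \tag{A.3}$$

Then $k_n=o(\log n)$ and $k_n/(1+\log C_n)\to\infty$. Since $R$ is convex and finite near $D$, there is an $s\ge0$ such that

$$R(D')+sD'\ge R(D)+sD\quad\text{for all }D'. \tag{A.4}$$

For a law $\alpha$ on $S^m$, the Gibbs variational formula gives

$$G_m(\alpha):=\inf_Q\psi_m(Q,s,\alpha)=\frac1m\inf\Big\{I(U;V)+sE\sum_{k\le m}\rho(U_k,V_k)\Big\}. \tag{A.5}$$

The first infimum is over all reproduction laws and the second over all pairs with $U\sim\alpha$. Since $R_m\ge R$, (A.4) implies

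$$G_m(P^m)\ge R(D)+sD. \tag{A.6}$$

We next use an inequality of the kind introduced by Wyner and Ziv (1971) [22]. Let $\nu$ be a stationary law on a finite subset of $S$, and let $\ell$ divide $m$. Split $U\sim\nu^m$ and $V$ into blocks $U^{(i)},V^{(i)}$ of length $\ell$. Since $H(U)\ge mh(\nu)$ and $H(U\mid V)\le\sum_iH(U^{(i)}\mid V^{(i)})$, formula (A.5) gives

$$G_\ell(\nu^\ell)\le G_m(\nu^m)+H(\nu^\ell)/\ell-h(\nu). \tag{A.7}$$

Fix $\epsilon,\zeta>0$ and $\ell\ge1$. Take $\mu,\mu_n$ from Lemma A.1, and let $m=m_n:=\ell\lfloor k_n/\ell\rfloor$. Put $v:=\liminf_n\inf_{Q\in\mathcal D(C_n)}L_n(Q)$. By (A.1),

$$\liminf_nG_m(\hat P_{n,m})\le v+sD.$$

Inequality (A.2) remains true after taking the infimum over $Q$. Use it to pass from $\hat P_{n,m}$ to $\mu_n^m$. Then apply (A.7) to $\mu_n$, and use (A.2) again to pass from $\mu_n^\ell$ to $P^\ell$. With (A.6) and Lemma A.1, this gives, a.s.,

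$$R(D)+sD\le(1+\zeta)\Big[(1+\zeta)(v+sD)+sc_\zeta\epsilon^p+\frac{H(\mu^\ell)}\ell-h(\mu)\Big]+sc_\zeta\epsilon^p.$$

Let $\ell\to\infty$, then $\epsilon\downarrow0$, then $\zeta\downarrow0$, along sequences. We obtain $v\ge R(D)$ a.s.

*Upper bound.* Fix $0<\delta<R(D)/2$. Regularity gives $E\rho(X_1,y)<\infty$ for each $y$, so the source coding theorem for stationary ergodic sources applies [1, 5]. It states that for $D'>D_{\min}$ there are block codes with rate and expected distortion exceeding $R(D')$ and $D'$ by arbitrarily little. Since $R$ is continuous at $D$, we get a block length $N$ and a codebook of at most $e^{N(R(D)+\delta)}$ words with expected per-letter distortion less than $D$.

Apply this code to consecutive blocks of the two-sided source, with an independent uniform phase. The result is a stationary pair $(X,Y)$ in which $Y$ takes values in a finite set $F$. The number of words of length $m$ that can occur in $Y$ is $O(e^{m(R(D)+\delta)})$. Almost every ergodic component of the pair obeys the same count and has first marginal $P$. Choose such a component with $E\rho(X_1,Y_1)<D$. It satisfies

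$$R(D)\le h(Y)\le R(D)+\delta,$$

where the first inequality follows from $H(Y_1^m)\ge I(X_1^m;Y_1^m)\ge mR(D)$. By the ergodic theorem, $Y_1^n\in B(X_1^n,D)$ eventually.

Take $\ell$ large and mix the conditional law of $Y_{\ell+1}$ given $Y_1^\ell$ with a small multiple of the uniform law. This gives a strictly positive kernel $g$ with

$$b=E[-\log g(Y_{\ell+1}\mid Y_1^\ell)]\le R(D)+2\delta<2R(D).$$

Its stationary chain $Q$ is $C$-mixing for some finite $C$, and a.s.

$$\limsup_nL_n(Q)\le\lim_n-\tfrac1n\log Q(Y_1^n)=b.$$

Since $Q\in\mathcal M(C_n)$ eventually and $\delta$ is arbitrary, the growth condition is sufficient.

The generalized AEP also gives $\Lambda^*(Q,D)\le b$, while (A.6) gives $\Lambda^*\ge R(D)$ for every dominated law. So the infimum of $\Lambda^*(\cdot,D)$ over $\bigcup_C\mathcal M(C)$ is $R(D)$, as claimed after Corollary 4.4.

*Necessity.* Given $\beta>0$, choose $\eta\in(0,1)$ with

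$$4\eta-\frac2{R(D)}\log(1-\eta)<\beta.$$

This choice does not depend on $\delta$, $F$ or $g$. Apply Lemma A.2 with $R=R(D)$. For large $n$ we have $Q_{Y_1^n}\in\mathcal M(n^\beta)$, so a.s.

$$\limsup_n\inf_{Q\in\mathcal M(n^\beta)}L_n(Q)\le(1-\eta)(R(D)+2\delta).$$

The left side depends only on the source. Letting $\delta\downarrow0$ proves (4.3). If $\log C_n$ is not $o(\log n)$, then $C_n\ge n^\beta$ infinitely often for some $\beta>0$, and (4.3) rules out convergence to $R(D)$. □

#### A.3.4 Proof of Proposition 4.2

We may assume that $v:=\limsup_jL_{n_j}(\theta_j)$ is finite. Fix $M$.

*Cases (a) and (b).* Apply Proposition 3.1 to $\rho^{(M)}$ with $m=m(\theta,M)$, and note that $L_n^{(M)}\le L_n$. With $\gamma:=(1+\zeta)n/(n-m+1)$, we get

$$r_M(\theta)\le\gamma L_n(\theta)+(\gamma-1)(MD+1)+Mc_\zeta W_m(\hat P_{n,m},P^m)^p.$$

In case (a), $m$ takes finitely many values. In case (b), for large $n$ we have $m\le k_n$ for all $\theta\in\Theta_n$, with $k_n$ as in (A.3). In both cases Proposition 2.1 shows that the last term tends to zero a.s., uniformly on $\Theta_n$. Hence

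$$\limsup_jr_M(\theta_j)\le(1+\zeta)v+\zeta(MD+1).$$

Let $\zeta\downarrow0$. The exceptional null set does not depend on $(n_j)$ or $(\theta_j)$.

*Case (c).* The first step follows [7, Section A.4.6]. Fix an integer $s\ge1$, put $\epsilon:=e^{-s(D+\Delta)}$, and let $M'\ge\max(s,D+\Delta)$. For $\theta\notin A_\epsilon$ and $x\in K$ we have $E_\theta e^{-s\rho^{(M')}(x,Y_1)}\le2\epsilon$. Thus, for all $x$,

$$\Psi_1^{(M')}(\theta,s,x)\ge s(D+\Delta)1_K(x)-\log2.$$

Cutting after every letter in (3.3) and using the ergodic theorem gives

$$\inf_{\theta\notin A_\epsilon}r_{M'}(\theta)\ge b_s\qquad\text{and}\qquad\liminf_n\inf_{\theta\notin A_\epsilon}L_n(\theta)\ge b_s\ \text{ a.s.}, \tag{A.8}$$

where

$$b_s:=s\big[(D+\Delta)P^1(K)-D\big]-\log(2C)-1.$$

Since $b_s\to\infty$, we can choose $s$ with $b_s>v$. Then $\theta_j\in A_\epsilon$ for all large $j$.

Now $m=m(\theta,M)$ does not depend on $\theta$. The function $(\theta,s')\mapsto\Psi_m^{(M)}(\theta,s',x_1^m)$ is continuous on the compact set $\overline{A_\epsilon}\times[0,M]$ and is bounded uniformly in $x_1^m$. Apply the ergodic theorem in the separable Banach space of continuous functions on this set. It shows that, a.s.,

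$$\psi_m^{(M)}(\theta,s',\hat P_{n,m})\to\psi_m^{(M)}(\theta,s')$$

uniformly there. Together with (A.1) for $\rho^{(M)}$, this gives $\limsup_jr_M(\theta_j)\le v$. Only countably many null sets were used. □

#### A.3.5 Proof of Theorem 4.3

Each $\theta$ lies in $\Theta_n$ eventually. So (4.2) and (3.2) give

$$\limsup_nL_n(\hat\theta_n)\le\Lambda^*(\Theta)\quad\text{a.s.} \tag{A.9}$$

By Proposition 4.2, $(\hat\theta_n)$ is a.s. minimizing. Consistency in the well-posed case follows from the definition.

In case (c), each $r_M$ is continuous. Hence $\Lambda^*=\sup_Mr_M$ is lower semicontinuous. If $\Lambda^*(\Theta)=\infty$, then $\Theta^*=\Theta$ and the problem is trivially well posed.

Suppose $\Lambda^*(\Theta)<\infty$. By (A.8), there is a relatively compact $A_\epsilon$ that eventually contains every minimizing sequence. Any cluster point $\theta$ of such a sequence has $r_M(\theta)\le\Lambda^*(\Theta)$ for all $M$, so $\theta\in\Theta^*$. This proves well-posedness. Minimizing sequences exist because $r_M\le\Lambda^*$, so $\Theta^*$ is nonempty. It is closed and contained in $A_\epsilon$, hence compact.

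Finally, take a subsequence along which $L_n(\hat\theta_n)$ tends to its lower limit $v$ and $\hat\theta_n$ tends to some $\theta$. Proposition 4.2 and the continuity of $r_M$ give $\Lambda^*(\theta)\le v$. With (A.9), this proves $L_n(\hat\theta_n)\to\Lambda^*(\Theta)$. □

#### A.3.6 Proof of Corollary 4.4

Let $r>\Lambda^*(\Theta,D)$. By continuity, there are $D'<D$ and $\theta$ with $\Lambda^*(\theta,D')<r$. The generalized AEP then holds for $\theta$ at level $D$. This gives (4.2), and hence (A.9).

Put $a:=r_M(\theta)+2/M\ge0$. By (3.6), $\psi_\infty(\theta,s)\le a+sD$ for $s\le M$. For $s>M$, concavity gives

$$\psi_\infty(\theta,s)\le\frac sM\psi_\infty(\theta,M)\le s\Big(D+\frac aM\Big).$$

So $\Lambda^*(\theta,D+a/M)\le a$ whenever $a$ is finite. Combine this with Proposition 4.2 and let $M\to\infty$. We find that, a.s., for all $n_j\to\infty$, $\theta_j\in\Theta_{n_j}$ and $\delta>0$,

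$$\limsup_j\Lambda^*(\theta_j,D+\delta)\le\limsup_jL_{n_j}(\theta_j).$$

With (A.9), this proves (4.5). It also gives $\liminf_n\inf_{\Theta_n}L_n\ge\Lambda^*(\Theta,D+\delta)$. Letting $\delta\downarrow0$ proves (4.4).

Now suppose $a_0:=\sup_\theta\Lambda^*(\theta,D_0)<\infty$. For $D'>D_0$, only $s\le a_0/(D'-D_0)$ matters in the supremum defining $\Lambda^*(\theta,D')$. So the functions $\Lambda^*(\theta,\cdot)$ are uniformly Lipschitz near $D$, and their infimum is continuous there. By (3.6), $\Lambda^*-2/M\le r_M\le\Lambda^*$ on $\Theta$ for large $M$. This gives the stated form of (4.1).

If the problem is well posed, Theorem 4.3 gives consistency. If it is not, choose $\theta_j$ bounded away from $\Theta^*$ with $\Lambda^*(\theta_j)\to\Lambda^*(\Theta)$. Let $j(n)$ be the largest $j\le n$ such that

$$\theta_j\in\Theta_n\quad\text{and}\quad L_n(\theta_j)\le\Lambda^*(\theta_j)+1/j.$$

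By the generalized AEP, a.s. $j(n)$ is eventually defined and tends to infinity. By (4.4), the estimators $\theta_{j(n)}$, chosen arbitrarily in $\Theta_n$ when $j(n)$ is undefined, are lossy MLEs. They are not consistent. □

#### A.3.7 Proof of Proposition 4.5

In both parts, $C(\theta)$ is the least $C$ for which $Q_\theta$ is $C$-mixing. Every law used is a Markov chain with positive transitions, so the generalized AEP gives (4.2). We construct families in which every minimizing sequence is eventually equal to an isolated point $Q_*$. Then $\Theta^*=\{Q_*\}$ and the problem is well posed.

*Part 1.* Choose $\beta>0$ with $C_n\ge n^\beta$ infinitely often. Choose $0<\eta\le1/4$ so that the coefficient in part 2 of Lemma A.2, with $R=\log2$, is less than $\beta$.

Let $Q_*$ be the law of fair bits. Let $Q_0$ be i.i.d. with probability $a\in(0.5,0.6)$ of a one. Take $a$ so close to $1/2$ that $b:=-\frac12\log(a(1-a))$ satisfies

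$$(1-\eta)b<\log2<b.$$

Apply Lemma A.2 with $Y=X$ and $g$ the kernel of $Q_0$. Let $\mathcal G_j$ be the finite set of chains obtained from strings of length $j$. For a large $j_0$ to be chosen, put

$$\Theta:=\{Q_*,Q_0\}\cup\bigcup_{j\ge j_0}\mathcal G_j.$$

A chain in $\mathcal G_j$ has order $k=\lceil2\log_2j\rceil$. Its transition probabilities are at most $\min(2g,0.69)$. Its altered contexts therefore have stationary probability at most $j(0.69)^k\to0$. So these chains converge weakly to $Q_0$ as $j\to\infty$. Thus $\Theta$ is compact and $Q_*$ is isolated.

We next bound the rate of a fixed $Q\in\mathcal G_j$ from below. Let $N$ count the times $t\in(k,n]$ at which $X_{t-k}^{t-1}$ is within Hamming distance $k/10$ of an altered context. Then $EN\le n\gamma_j$, where

$$\gamma_j:=j\,2^{-k}e^{kh_2(1/10)}\to0,$$

because $j\le2^{k/2}$ and $h_2(1/10)<\frac12\log2$.

Suppose $y_1^n$ differs from $X_1^n$ in $w$ places. Each difference lies in at most $k$ contexts, so $y_1^n$ uses an altered context at no more than $N+10w$ times in $(k,n]$. Hence

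$$Q(y_1^n)\le2^{k+N+10w}Q_0(y_1^n)\le2^{k+N+11w}Q_0(X_1^n).$$

Multiplying by $e^{-sw}$ and summing over $y_1^n$ gives

$$\psi_\infty(Q,s)\ge b-\gamma_j-2^{11}e^{-s}.$$

The same bound holds for $Q_0$. Choose $j_0$ and $s$ large, and then $D\in(0,1/2)$ small, so that

$$b-\sup_{j\ge j_0}\gamma_j-2^{11}e^{-s}-sD>\log2\qquad\text{and}\qquad(1-\eta)b<\log2-h_2(D).$$

By (3.6), for large $M$ we have $r_M>\log2$ on $\Theta\setminus\{Q_*\}$. Since $\Lambda^*(Q_*)=\log2-h_2(D)$, every minimizing sequence is eventually $Q_*$.

On the other hand, $L_n(Q_*)\ge\log2-h_2(D)$ for every $n$. For large $n$ with $C_n\ge n^\beta$, the chain $Q_{X_1^n}$ belongs to $\Theta_n$. By Lemma A.2, $\limsup_nL_n(Q_{X_1^n})\le(1-\eta)b$ a.s. So (3.2) forces $\hat\theta_n\ne Q_*$ infinitely often, a.s.

*Part 2.* Take $D=0.01$ and $\alpha=e^{-8}$. Let $V_q$ be the stationary law under which $Y_1^q$ is uniform and, independently, the differences $Y_{t+q}\oplus Y_t$ are i.i.d. with probability $\alpha$ of a one. It consists of $q$ interleaved Markov chains and is $(2\alpha)^{-q}$-mixing. As $q\to\infty$, it converges weakly to the law $V_\infty$ of fair bits.

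The source comes from a generalized Morse sequence in the sense of Keane (1968) [13]. Let $u_1$ be a word of twenty zeros. Given $u_j$ of length $q_j$, choose $n_j\ge jq_j$ with $C_{n_j}\ge(2\alpha)^{-q_j}$. Put

$$u_{j+1}:=(u_ju_j)^{n_j}(u_j\bar u_j)^{n_j},$$

where a bar denotes the bitwise complement. The sequences all of whose finite subwords occur in some $u_j$ form a nonempty compact shift-invariant set. Let $P$ be an ergodic invariant law on it.

For $i>j$, the word $u_i$ is a concatenation of copies of $u_{j+1}$ and $\bar u_{j+1}$. In each copy, the first half has period $q_j$, while in the second half letters at distance $q_j$ differ. Counting positions in each half gives

$$P\{X_1^{n_j}\text{ has period }q_j\}\ge\tfrac14,\qquad P\{X_1\ne X_{1+q_j}\}\ge\tfrac14. \tag{A.10}$$

The choice of $u_1$ gives $P\{X_1\ne X_2\}\le1/20$.

Let $Q_*$ be the stationary symmetric Markov chain with flip probability $1/4$, and put

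$$\Theta:=\{Q_*,V_\infty\}\cup\{V_{q_j}:j\ge1\}.$$

This set is compact and $Q_*$ is isolated. Since $\Psi_n(Q_*,s,x)\le-\log Q_*(x)$,

$$\Lambda^*(Q_*)\le\log\tfrac43+\tfrac1{20}\log3<0.35,\qquad\Lambda^*(V_\infty)=\log2-h_2(D)>0.63.$$

For a string $y$ of length $n$, let $f(y)$ count the times $t$ with $y_t\ne y_{t+q_j}$. If $y$ differs from $x$ in $w$ places, then $f(y)\ge f(x)-2w$. So $V_{q_j}(y)e^{-16w}\le e^{-8f(x)}$. Summing over $y$ and using (A.10) gives

$$\psi_\infty(V_{q_j},16)-16D\ge2-\log2-0.16>1.$$

By Proposition 3.2, every minimizing sequence is eventually $Q_*$.

A distortion ball contains at most $e^{nh_2(D)}$ strings. So for every $n$, both $L_n(Q_*)$ and $L_n(V_\infty)$ are at least $\log\frac43-h_2(D)>0.23$. By (A.10), with probability at least $1/4$, the string $X_1^{n_j}$ has period $q_j$ for infinitely many $j$. For these $j$ we have $V_{q_j}\in\Theta_{n_j}$ and

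$$L_{n_j}(V_{q_j})\le\frac{\log2}j-\log(1-\alpha),$$

which is eventually below $0.01$. On this event, (3.2) forces $\hat\theta_n\ne Q_*$ infinitely often. □
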